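# When Are Optimal Attacks on Graph Neural Networks Heterophilous? Many Edits, Arbitrary Depth and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu et al. (KDD 2022) showed that one edge perturbation harms a two-layer linear graph neural network (GNN) on a homophilous graph only by increasing heterophily, and that perturbations at the target are the strongest. We extend this theorem to many edits and any depth $K$, with the adjacency matrix renormalized exactly after the attack. Let $d$ be the degree, $C$ the number of classes and $h$ the homophily ratio. For two layers and every $h\ge 1/C$, all optimal attacks, up to the budget that misclassifies the target, consist of heterophilous edits at the target. On regular graphs of large girth, the same holds at every depth once $h-1/C$ exceeds a constant multiple of $1/d$, for budgets also capped at a fixed fraction of $d$. On general regular graphs there is a threshold at $h-1/C\asymp d^{-1/(K-1)}$, below which every optimal attack can *increase* homophily. We find its leading constant, which depends on the parity of $K$, except for two classes at even depth, where we find it within a factor $9/8$. We also give a version for nonlinear GNNs on irregular graphs.

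## 1 Introduction

A few changed edges can overturn the prediction of a GNN [1]. The changes that attack algorithms select follow a pattern: they join dissimilar nodes, and they work best when they touch the target [1, 2]. Many defenses are designed around this pattern.

Zhu, Jin, Loveland, Schaub and Koutra [3, Thm. 1] gave it a theoretical basis. In a stylized model with $h\ge1/C$, they show that (1) a unit perturbation raises the attack loss only if it increases heterophily, and (2) direct perturbations raise it more than indirect ones. Their analysis treats one edit and two linear layers, and it holds the normalization of the adjacency matrix fixed.

An actual attacker makes many edits, which interact and change node degrees. A deeper network also receives the effect of each edit along many walks. We ask how much of the theorem survives. Our contributions are:

- **Many edits.** For two layers and the full range $h\ge1/C$, every optimal attack is direct and heterophilous, up to the misclassification budget. We compute that budget exactly (§3.1).
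- **Every depth.** On graphs without short cycles the conclusion holds at any depth, under a homophily condition that does not involve the depth (§3.2).
- **Sharp thresholds.** On general regular graphs we locate the homophily level at which each of (1) and (2) breaks down (§3.2).
- **General models.** We prove a version with arbitrary features, unequal degrees and nonlinear layers (§3.3).

## 2 Notation and Preliminaries

Let $\mathcal G$ be a finite simple graph without isolated nodes. Node $u$ has degree $d_u$, closed neighborhood $N[u]$ and a label $y_u$ from $C\ge2$ classes. Let $\mathbf Y$ be the one-hot label matrix, and let $P$ be the matrix that averages over closed neighborhoods ($\bar{\mathbf A}_{\mathrm s}$ in [3]). The target is $v$ and its label is $y$.

**Structural attacks.** An *edit* inserts or deletes one undirected edge. An *attack* $S$ is a set of edits made after training, and $P_S$ is the averaging matrix of the resulting graph. The attack loss is $\mathcal L_{\rm atk}=-\min_{c\ne y}(\mathbf z_{v,y}-\mathbf z_{v,c})$, where $\mathbf z$ is the network output.

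**Definition 1 (Direct and heterophilous attacks).** An edit is *direct* if $v$ is one of its endpoints. It is *heterophilous* if it inserts an edge between two classes or deletes an edge within a class. An attack has either property if all its edits do.

**Definition 2 (Optimal attack).** An attack is *optimal for budget* $b\ge1$ if it maximizes $\mathcal L_{\rm atk}$ among all attacks with at most $b$ edits, placed anywhere in the graph. A class $c$ attaining the minimum in its loss is a *rival class*.

**The stylized setup.** We use the model of [3], with $d\ge2$ and $h\ge 1/C$. Each node has a fraction $h$ of its neighbors in its own class and a fraction $(1-h)/(C-1)$ in every other class. Every class contains a training node. The target, the training nodes and their neighbors have degree $d$. In the *regular setup*, which we use whenever $K\ge3$, all nodes have degree $d$. Put

$$D=d+1,\quad \theta=\frac{hC-1}{C-1},\quad n=\frac{(1-h)d}{C-1},\quad m=1+\theta d,\quad \lambda=\frac mD .$$

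The integer $m\ge1$ is the lead of class $y$ over any other class in $N[v]$, and $D=m+Cn$. The target has $hd=m-1+n$ neighbors in class $y$. Each class has at least $hd+1$ nodes, so each class $c\neq y$ contains at least $m$ non-neighbors of $v$.

Write $Q_t=tI+(1-t)\mathbf 1\mathbf 1^{\mathsf T}/C$. The features are $\mathbf X=\mathbf YQ_p$ with $p>0$, and the network is $\mathbf z=P^K\mathbf X\mathbf W$. As in [3], the weights reproduce the one-hot training labels, so $\mathbf W=(Q_\lambda^KQ_p)^{-1}$. Let $f_c$ be $1$ on class $y$, $-1$ on class $c$ and $0$ elsewhere. After an attack $S$,

$$\mathbf z_{v,y}-\mathbf z_{v,c}=\lambda^{-K}M_c(S),\qquad M_c(S):=P_S^Kf_c(v).$$

In the regular setup, $Pf_c=\lambda f_c$.

**Constants.** All constants in $O(\cdot)$ are absolute, and $\gamma$ is one sufficiently large absolute constant.

## 3 Relation between Heterophily and Optimal Attacks

### 3.1 What Does an Attacker Do with Many Edits?

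**Two layers: optimal attacks remain direct and heterophilous.** With several edits, an attacker could attach new neighbors and then rewire them, or concentrate on one existing neighbor. Our first result shows that such strategies are never optimal.

**Theorem 1.** *Consider the stylized setup with $K=2$ and any $h\ge1/C$.*

1. *Every optimal attack for budget $1$ is direct and heterophilous.*
2. *If all degrees are at least $d$, the same holds for every budget $b\le m$, and the least number of edits that misclassifies $v$ is exactly $m$.*

All proofs are in Appendix A. Statement 1 is the unit-budget conclusion of [3] about the best attack, now with exact normalization. Statement 2 carries it to every budget up to the one at which the attacker succeeds. The range $b\le m$ is natural at larger depth too: when $h<1$, deleting $m$ homophilous edges at $v$ always misclassifies it (App. A.1).

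### 3.2 How Does Depth Change the Picture?

**Graphs without short cycles: depth does not matter.** Raising the homophily requirement by $\gamma/d$ covers all depths at once.

**Theorem 2.** *Consider the regular setup with any $K\ge2$ and girth at least $2K$. If $h\ge 1/C+\gamma/d$, then every optimal attack for a budget $b\le\min\{m,d/\gamma\}$ is direct and heterophilous.*

Only the clean graph needs large girth. The attacker may create short cycles.

**General regular graphs: a sharp threshold.** The hypothesis $h\ge1/C$ of [3] can be written as $D\lambda\ge1$. At depth $K$, the role of $D\lambda$ passes to $D\lambda^{K-1}$. Put $\eta=\gamma KC\lambda$, and define $\kappa_-$ and $\kappa_+$ as follows.

| Case | $\kappa_-$ | $\kappa_+$ |
|---|---|---|
| $K$ odd | $1$ | $1$ |
| $K$ even, $C\ge3$ | $2-2/C$ | $2-2/C$ |
| $K$ even, $C=2$ | $1$ | $9/8$ |

**Theorem 3.** *Consider the regular setup with $K\ge3$ and a budget $b\le m$.*

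1. ***(Above the threshold)*** *If $(D-b)\lambda^{K-1}\ge\kappa_++\eta$, then every optimal attack is direct and heterophilous.*
2. ***(Below the threshold)*** *If $(m+b-1)\lambda^{K-2}\le\kappa_--\eta$, then some regular graph with the same $d,h,C$ has a target for which every optimal attack is a nonempty set of homophilous edge insertions, none of them direct.*

For $b=1$ the two left-hand sides are $d\lambda^{K-1}$ and $D\lambda^{K-1}$. Fix $K$ and $C$ with $\kappa_-=\kappa_+$, and let $d\to\infty$. Near the threshold $\eta\to0$ and $m/D\to0$, so the critical homophily ratio is

$$h^*=\frac1C+(1+o(1))\,\frac{C-1}{C}\left(\frac{\kappa_+}{d}\right)^{1/(K-1)}.$$

Already for three layers, the condition $h\geq 1/C$ is therefore insufficient. The best attack may avoid the target and raise the homophily ratio.

**Attacks that are merely effective.** Statement (1) of [3] concerns every attack that raises the loss, whether optimal or not. Its threshold has a different exponent.

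**Theorem 4.** *Consider the regular setup with $K\ge2$.*

1. *If $D\lambda^K\ge\sum_{i=0}^{K-3}\lambda^i$, then every direct attack, of any size, that increases $\mathcal L_{\rm atk}$ contains a heterophilous edit. For $K=2$ the condition always holds.*
2. *If $K,C\ge3$ and $D\lambda^K\le1-\eta$, then on some regular graph with the same $d,h,C$, deleting one edge from $v$ to another class increases $\mathcal L_{\rm atk}$.*

In [3], statement (1) also covers indirect edits, classified by the paths to $v$ that they add or remove. That version depends on the fixed normalization. Take $K=2$ and a neighbor $a$ of $v$ in class $c$, and delete an edge from $a$ to a node of a third class outside $N[v]$. This removes a heterophilous path. Yet it lowers $Pf_c(a)$ from $-m/D$ to $-m/d$, which raises the loss.

### 3.3 What Remains for Nonlinear GNNs on Irregular Graphs?

We now drop the stylized setup. Let $H^{(0)}=\mathbf X$ be arbitrary, and consider

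$$H^{(j)}_u=\phi_j\big(H^{(j-1)}_u,(PH^{(j-1)})_u\big)\quad(1\le j<K),\qquad \mathbf z=PH^{(K-1)}.$$

Fix a norm on each layer, with $|x_y-x_c|\le\|x\|$ on layer $K-1$. Assume

$$\|\phi_j(x,w)-\phi_j(x',w')\|\le\alpha_j\|x-x'\|+\beta_j\|w-w'\|.$$

This includes ReLU networks with mean aggregation. Let $\rho_0$ be the diameter of the feature vectors, and put

$$\rho_j=\rho_0\prod_{i\le j}(\alpha_i+\beta_i),\qquad\Lambda=(K-1)\rho_{K-1}.$$

The *vote* of $u$ is $s_c(u)=H^{(K-1)}_{u,y}-H^{(K-1)}_{u,c}$, computed on the clean graph.

**Theorem 5.** *Suppose that for each $c\ne y$, the target has $b$ neighbors with $s_c\ge\mu$ and $b$ non-neighbors, other than itself, with $s_c\le-\mu$. Let $\delta=\min\{\min_ud_u,\ d_v+1-b\}$, and assume $\mu':=\mu-6\Lambda/\delta>0$. Then every optimal attack for budget $b$ is direct. If $c$ is its rival class, it attaches only nodes with $s_c\le-\mu'$ and detaches only nodes with $s_c\ge\mu'$.*

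Here heterophily is measured by the network's own votes. This agrees with the experiments of [3], in which the attacks were always heterophilous for the predicted labels but not always for the true ones.

## 4 Related Work

**Attacks and heterophily.** The closest work is [3], from which we take the model, the loss and the question. The distinction between direct and indirect attacks, and the use of a linear surrogate, come from Nettack [1]. Deleting edges within groups and inserting them across groups is the DICE heuristic [4]. Liu et al. [5] compare infinitesimal edits at a target under one step of label propagation. Y. Zhu et al. [6] relate first-order changes of a poisoning loss to the similarity of aggregated features. Gosch et al. [7] study when edits in a contextual block model change the Bayes-optimal label. To our knowledge, none of these determines the form of exact optimal multi-edit attacks on deep networks.

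**Optimal attacks and certificates.** The amount of neighborhood change needed to fool a one-layer model is computed in [8]. Bojchevski and Günnemann [9] compute certificates for PageRank-based models by optimization. Mafi et al. [10] solve a relaxed feature attack in closed form.

**Tools.** The link between influence in GNNs and random walks appears in [11]. We use the standard telescoping identity for matrix powers, Kesten's description of the spectrum of a regular tree [12], and the first-passage factorization of Green functions on trees [13].

## 5 Conclusion

Optimal attacks are direct and heterophilous well beyond one edit and two layers. Short cycles can reverse this when homophily is weak, and Theorem 3 locates the reversal. We leave open the exact constant for two classes at even depth, the budgets between $d/\gamma$ and $m$ in Theorem 2, and poisoning attacks. We have not optimized $\gamma$, so Theorems 2 and 3 are statements about large degrees.

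## References

[1] D. Zügner, A. Akbarnejad, S. Günnemann. Adversarial attacks on neural networks for graph data. KDD 2018.

[2] H. Wu et al. Adversarial examples for graph data: deep insights into attack and defense. IJCAI 2019.

[3] J. Zhu, J. Jin, D. Loveland, M. T. Schaub, D. Koutra. How does heterophily impact the robustness of graph neural networks? Theoretical connections and practical implications. KDD 2022. arXiv:2106.07767.

[4] M. Waniek, T. Michalak, M. Wooldridge, T. Rahwan. Hiding individuals and communities in a social network. Nature Human Behaviour, 2018.

[5] Z. Liu, G. Wang, Y. Luo, S. Z. Li. What does the gradient tell when attacking the graph structure. arXiv:2208.12815.

[6] Y. Zhu et al. Towards robust graph structural learning beyond homophily via preserving neighbor similarity. arXiv:2401.09754.

[7] L. Gosch, D. Sturm, S. Geisler, S. Günnemann. Revisiting robustness in graph machine learning. ICLR 2023.

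[8] J. Zhu et al. Beyond homophily in graph neural networks: current limitations and effective designs. NeurIPS 2020.

[9] A. Bojchevski, S. Günnemann. Certifiable robustness to graph perturbations. NeurIPS 2019.

[10] F. Mafi, S. Jafarpour, M. Pirani. A separation principle for adversarial attacks and defense of graph neural networks. arXiv:2610.38127.

[11] K. Xu et al. Representation learning on graphs with jumping knowledge networks. ICML 2018.

[12] H. Kesten. Symmetric random walks on groups. Trans. AMS 92, 1959.

[13] W. Woess. *Random Walks on Infinite Graphs and Groups.* Cambridge University Press, 2000.

## A Proofs of Theorems

### A.1 Common identities

An optimal attack with rival class $c$ minimizes $M_c$ within the budget. We fix $c$ and write $f=f_c$ and $M=M_c$. Let $N_S[a]$ be the closed neighborhood of $a$ after $S$, and let $D_S(a)$ be its size. Let $\nu_S(a)$ count the edits of $S$ at $a$. We call $a$ *untouched* by $S$ if $\nu_S(a)=0$.

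For attacks $S,T$ and $e\in S\triangle T$, put $\sigma_e=1$ if $e$ is an edge after $S$, and $\sigma_e=-1$ otherwise. Comparing neighborhood sums gives, for any function $g$,

$$D_S(a)(P_Sg-P_Tg)(a)=\sum_{e=\{a,w\}\in S\triangle T}\sigma_e\,(g(w)-P_Tg(a)),\tag{1}$$

$$D_T(a)(P_Sg-P_Tg)(a)=\sum_{e=\{a,w\}\in S\triangle T}\sigma_e\,(g(w)-P_Sg(a)).\tag{2}$$

We have $P_S^K-P_T^K=\sum_{t<K}P_S^t(P_S-P_T)P_T^{K-1-t}$, and reversibility gives $D_S(v)P_S^t(v,a)=D_S(a)P_S^t(a,v)$. With $g_t=P_T^tf$, equation (1) therefore yields

$$D_S(v)\big(M(S)-M(T)\big)=\sum_{e\in S\triangle T}\sigma_e\sum_{(a,w)}\sum_{t=0}^{K-1}P_S^t(a,v)\big(g_{K-1-t}(w)-g_{K-t}(a)\big),\tag{3}$$

where $(a,w)$ runs over the two orientations of $e$. For a direct attack in the regular setup, taking $T=\emptyset$ gives

$$D_S(v)\big(M(S)-\lambda^K\big)=\sum_{e=\{v,u\}\in S}\sigma_e\big[\Gamma(v)(f(u)-\lambda)+\Gamma(u)(1-\lambda f(u))\big],\tag{4}$$

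where $\Gamma(a)=\sum_{t<K}\lambda^{K-1-t}P_S^t(a,v)$. In particular, if $h<1$ and $K\ge2$, then $m$ homophilous deletions give $M(S)\le\lambda^K-\lambda\Gamma(v)<0$.

**An averaging inequality.** Put $V(S)=D_S(v)M(S)$. Suppose $S$ is optimal, $T$ is its set of direct edits, and $k=|S\setminus T|\ge1$. Let $T^-$ and $T^+$ extend $T$ by $k$ direct deletions and by $k$ direct insertions, respectively. Both are within the budget, and $D_{T^\pm}(v)=D_S(v)\pm k$. Optimality implies

$$V(T^-)+V(T^+)\ge2V(S).\tag{5}$$

### A.2 Proof of Theorem 1

Write $\tilde V(S)=DV(S)=D\sum_{a\in N_S[v]}P_Sf(a)$. Let $S$ be optimal, with $T$ and $k$ as above. We first rule out $k\geq1$, and then examine direct attacks.

**The effect of indirect edits.** Suppose $k\ge1$. We claim that

$$\tilde V(S)\ge\tilde V(T)-2k.\tag{6}$$

Each $a\in N_T[v]\setminus\{v\}$ has $d_a\ge d$ and $D_T(a)\ge D$. (When $b=1$, this holds because $T=\emptyset$.) The clean sum of $f$ over $N[a]$ is $(1+\theta d_a)f(a)$. Each edit changes this sum by at most $1$, and $|S|\le m\le1+\theta d_a$. Hence $g=P_Sf$ satisfies $g(a)f(a)\ge0$, and so $|g(a)-f(a)|\le1$.

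Set $\omega_a=D/D_T(a)\le1$ for these nodes, and $\omega_a=0$ for all others. By (2), an indirect edit $\{a,w\}$ contributes

$$\pm\big[\omega_a(f(w)-g(a))+\omega_w(f(a)-g(w))\big]$$

to $\tilde V(S)-\tilde V(T)$. If one weight is zero, this has absolute value at most $2$. Otherwise both endpoints satisfy $|g-f|\le1$. The expression is then at most $2$ in absolute value at all four corners of $[0,1]^2$, and it is linear in $(\omega_a,\omega_w)$. This proves (6).

**Replacing them by direct edits.** Choose the extra deletions of $T^-$ in class $y$ and the extra insertions of $T^+$ in class $c$. Put $D'=D_T(v)$ and $x=P_Tf(v)\in[-1,1]$. A newly attached node $u$ of class $c$ has neighborhood average $-\theta d_u/(d_u+2)$. Using (1) at $v$, we get

$$\tilde V(T)-\tilde V(T^-)=km+\frac{kD(1-x)}{D'-k},$$

$$\tilde V(T)-\tilde V(T^+)=\sum_u\frac{D\theta d_u}{d_u+2}+\frac{kD(1+x)}{D'+k},$$

where $u$ runs over the $k$ new neighbors. Since $D'+k\le D+m$, the two differences sum to at least

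$$k\Big(m+\frac{2D}{D+m}\Big)+\sum_u\frac{D\theta d_u}{d_u+2}.$$

- If $m\ge3$, this exceeds $4k$, contradicting (5) and (6).
- If $m=2$, then $D=2+Cn\ge4$ and $\theta=1/d$. Since $\theta d_u$ is an integer, $d_u\ge d$. The sum is at least $k(2+\frac43+\frac45)>4k$, the same contradiction.
- If $m=1$, then $T=\emptyset$, $k=1$ and $\tilde V(T)=1$. Thus $M(S)\ge-1/D^2$, whereas $M(T^-)=-1/(Dd)$ is smaller.

The insertions for $T^+$ are always available. The deletions for $T^-$ are unavailable only if $h=1$, $T$ consists of deletions, and $|T|+k=D$. In that case $D'=k$, $x=1$ and $\tilde V(T)=Dk$, so $\tilde V(S)\ge0$. Also $\tilde V(T)-\tilde V(T^+)\ge kDd/(d+2)+D>2k$. Hence $M(T^+)<M(S)$, again a contradiction. So $S$ is direct.

**The type of the direct edits.** Let $T$ now be any direct attack with at most $m-1$ edits. Then $P_Tf(v)>0$. The sum of $Pf$ over the neighbors of $v$ starts at $(m-1)\lambda$, and each direct edit lowers it by at most $\lambda$, because $\theta\le\lambda$. Therefore $V(T)>0$.

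Take $e\in S$ and $T=S\setminus\{e\}$. If $e$ detaches a node outside class $y$, then $V(S)\ge V(T)>0$ and $D_S(v)<D_T(v)$, so $M(S)>M(T)$. If $e$ attaches a node of class $y$, attach an unused node of class $c$ instead. This keeps the degree of $v$, lowers the term of $v$ in $V$, and replaces a positive term by a nonpositive one. Both cases contradict optimality, so $S$ is heterophilous.

**The misclassification budget.** Apply the above with budget $m-1$: every attack with fewer than $m$ edits leaves all margins positive. For $m\ge2$, making $m-1$ homophilous deletions at $v$ and attaching one node $u$ of class $c$ gives $V=-\theta d_u/(d_u+2)<0$. For $m=1$, the deletion computed above succeeds. ∎

### A.3 Proof of Theorem 2

We first construct a norm in which propagation is bounded uniformly in $K$. We then compute the effect of one edit on top of an arbitrary attack. Note that $m\ge\gamma$.

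**Walks on the tree.** Consider the averaging walk on the infinite $d$-regular tree. Let $p_t$ be its return probability at time $t$, and let $G(z)=\sum_tp_tz^t$. The spectral measure $\pi$ of the tree's adjacency operator at a vertex is symmetric and supported on $|x|\le2\sqrt{d-1}$ [12]. Thus

$$D^tp_t=\tfrac12\int(1+|x|)^t(1+r^t)\,d\pi(x),\qquad r=\frac{1-|x|}{1+|x|}.$$

We have $1+r^{t+2}\le3(1+r^t)$. This is clear if $r^t\ge0$. Otherwise $t$ is odd, and $1-|r|^{t+2}\le1-|r|^{3t}\le3(1-|r|^t)$. Since $(1+|x|)^2\le9D$, it follows that $p_{t+2}\le27p_t/D$.

Fix adjacent vertices $a,o$. Let $F$ be the generating function for first passage from $a$ to $o$, and let $\tilde G$ be the one for walks from $a$ to $a$ that avoid $o$. Then

$$F=z\tilde G/D,\qquad G=\tilde G+F^2G,$$

and walks between vertices at distance $\ell$ have generating function $F^\ell G$. Conditioning on the first step gives $p_{t+2}\ge\frac dD[z^{t+1}]FG$. Hence

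$$[z^t]\,\tilde GG=D\,[z^{t+1}]FG\le\frac{D^2}{d}p_{t+2}\le54p_t.\tag{7}$$

**The norm.** Work with power series modulo $z^K$. The series $\Phi=G/(1-\lambda z)$ has positive coefficients $\Phi_t$. Define $\|x\|=\max_{t<K}|x_t|/\Phi_t$.

Multiplication by a series $J$ with nonnegative coefficients has operator norm $\|J\Phi\|$. By (7), this is at most $54$ for $\tilde G$. It is at most $1/m$ for $z/D$, because $\Phi_t\ge\lambda\Phi_{t-1}$. So it is at most $54/m$ for $F$, and $O(1)$ for $G=\tilde G/(1-F^2)$. Also $\|1/(1-\lambda z)\|\le1$.

Let $\mathcal R=(I-zP)^{-1}$ on $\mathcal G$. Since the girth is at least $2K$, a ball of radius $K-1$ in the universal cover contains at most one lift of any node. Thus $\mathcal R_{aw}=F^{\operatorname{dist}(a,w)}G$ modulo $z^K$, with value $0$ between components. As multipliers, the diagonal entries of $\mathcal R$ have norm $O(1)$ and the others have norm $O(1/m)$.

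**An equation for the attack.** Put $x_S=D\sum_{t<K}z^t(P_S^{t+1}f-\lambda^{t+1}f)$. For an edit $e=\{a,w\}$, define

$$\xi_e(a)=\sigma_e\frac{f(w)-\lambda f(a)}{1-\lambda z},\qquad (B_ex)(a)=\sigma_e\frac{zx(w)-x(a)}{D}.$$

Define both symmetrically at $w$, and as zero elsewhere. Let $\xi_S$ and $B_S$ be the sums over $e\in S$. Apply (2) with $T=\emptyset$ and $g=P_S^tf$, multiply by $z^t$, and sum over $t$. This gives

$$x_S=\mathcal R(\xi_S+B_Sx_S).\tag{8}$$

Let $|S|\le b$, $e\in S$ and $T=S\setminus\{e\}$. Let $U$ consist of $v$ and the endpoints of $S$, so $|U|\le3m$. Equation (8) restricts to $U$, where we use the norm $\|x\|_U=(\sum_{a\in U}\|x(a)\|^2)^{1/2}$.

In this norm, $\|\mathcal R\|=O(1)+O(|U|/m)=O(1)$ and $\|B_e\|\le2/m$. Bounding the off-diagonal part by its Frobenius norm gives

$$\|B_S\|,\ \|B_T\|\le\frac{\sqrt{2b}}m+\frac bD=O(\varepsilon),\qquad\varepsilon:=m^{-1/2}+\frac bD\le2\gamma^{-1/2}.$$

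For large $\gamma$, both $\mathcal RB_S$ and $\mathcal RB_T$ have norm at most $1/2$. So (8) gives $\|x_T\|_U=O(b)$. Each vector $\zeta_{e'}=\xi_{e'}+B_{e'}x_T$ with $e'\in S$ then has norm $O(1)$, and it is supported on the endpoints of $e'$. Since $x_T=\mathcal R\sum_{e'\in T}\zeta_{e'}$, every node $u$ untouched by $T$ has $\|x_T(u)\|=O(b/m)=O(1)$.

**The effect of one edit.** The difference $\Delta=x_S-x_T$ satisfies $\Delta=\mathcal R\zeta_e+\mathcal RB_S\Delta$. Therefore $\|\Delta-\mathcal R\zeta_e\|_U=O(\varepsilon)$.

If $e$ is indirect, then $\|(\mathcal R\zeta_e)(v)\|=O(1/m)$. If $e=\{v,u\}$ with $u$ untouched by $T$, then, with errors measured in $\|\cdot\|$,

$$(\mathcal R\zeta_e)(v)=G\zeta_e(v)+O(1/m)=\sigma_e(f(u)-\lambda)\Phi+O(1/m+b/D).$$

Taking the coefficient of $z^{K-1}$ yields

$$\frac{D\,(M(T)-M(S))}{\Phi_{K-1}}=\begin{cases}O(\varepsilon)&e\text{ indirect},\\ \sigma_e(\lambda-f(u))+O(\varepsilon)&e=\{v,u\},\ u\text{ untouched by }T.\end{cases}\tag{9}$$

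**The exchange.** Suppose an optimal $S$ violates the theorem. Choose an indirect $e\in S$ if there is one. Otherwise choose a non-heterophilous $e=\{v,u\}\in S$, and note that $u$ is then untouched by $T=S\setminus\{e\}$. In both cases (9) is at most $O(\varepsilon)$.

Class $c$ induces a triangle-free $hd$-regular graph, so it has at least $2hd$ nodes. At least $2hd-n\ge2m-1$ of them are non-neighbors of $v$. Since $T$ touches at most $2m-2$ nodes, one of these is untouched. Attaching it to $v$ in place of $e$ makes (9) equal to $1+\lambda+O(\varepsilon)$. For large $\gamma$, this contradicts optimality. ∎

### A.4 Proof of Theorem 3

Put $\kappa=D\lambda^{K-1}$ and $q(a)=DP^{K-1}(v,a)$. Then $q(a)\in[0,1]$ is the probability that the clean walk from $v$ lies in $N[a]$ at time $K-2$. For $e\notin T$, define the *gain* of $e$ over $T$ as $D^2(M(T)-M(T\cup\{e\}))$.

**Lemma 1.** *Let $K\ge3$, $\lambda\le1/4$ and $|T|<m$. Up to an error $O((K+\kappa)\lambda)$:*

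- *an indirect edit $e=\{a,w\}$ has gain $-\sigma_e\,[q(a)f(w)+q(w)f(a)]$;*
- *a direct edit $e=\{v,u\}$ has gain within $\nu_T(u)\lambda^{K-2}$ of $-\sigma_e\,[(\kappa+q(v))f(u)+q(u)]$.*

*Proof.* Let $S=T\cup\{e\}$. All closed degrees after $S$ or $T$ lie between $(1-\lambda)D$ and $(1+\lambda)D$. So all entries of positive powers of $P$, $P_S$ and $P_T$ are $O(1/D)$.

By (2), the absolute values of the entries of $P_S-P$ sum to at most $4|S|/D\le4\lambda$, and likewise for $P_T-P$. Write

$$P_S^{K-1}-P^{K-1}=\sum_{i+j=K-2}P_S^i(P_S-P)P^j.$$

Each term has $i\ge1$ or $j\ge1$, so its entries are $O(\lambda/D)$. As $P$ is symmetric,

$$DP_S^{K-1}(a,v)=q(a)+O(K\lambda).\tag{10}$$

Let $r=P_Tf-\lambda f$. Then $\|r\|_1\le4\lambda$, and (1) gives $|r(u)|\le(1+O(\lambda))\nu_T(u)/D$. For $t\ge1$, the function $g_t=P_T^tf$ satisfies $\|g_t\|_\infty\le5\lambda$ and

$$g_t=\lambda^tf+\sum_{j<t}\lambda^{t-1-j}P_T^jr=\lambda^tf+\lambda^{t-1}r+O(\lambda/D).$$

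Now multiply (3) by $D$. Each term with $1\le t\le K-2$ is $O(\lambda)$. The term $t=K-1$ is $q(a)f(w)+O(K\lambda)$. The term $t=0$ occurs only for $(a,w)=(v,u)$, and equals

$$\kappa f(u)+D\lambda^{K-2}r(u)+O((1+\kappa)\lambda).$$

Finally use $D_S(v)=D(1+O(\lambda))$ and $\nu_T(u)\lambda^{K-2}\le\kappa$. ∎

Let $N_+$ be the set of neighbors of $v$ in class $y$. Let $\bar q$ be the average of $q$ over $N_+$, and let $q^*=\max_aq(a)$.

**Lemma 2.** *For $K\ge3$, we have $2q^*\le\kappa_++q(v)+\bar q+2\lambda$.*

*Proof.* If $K$ is odd, $DP^{K-1}$ is positive semidefinite with entries at most $1$. Hence $q(a)^2\le q(v)$, and $2q(a)\le1+q(v)$.

Let $K=2j+2$ with $j\ge1$. Put $\psi=P^j\mathbf 1_{N[v]}$, $\chi=P^j\mathbf 1_{N_+}$ and $\tau=|N_+|/D\ge1/C-\lambda$. The entries of $P^j$ are at most $1/D$, so $0\le\chi\le\tau$ and $0\le\psi-\chi\le1-\tau$. Also $q=P^j\psi$. By symmetry of $P$, for any $a$,

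$$\bar q=\frac1{\tau D}\sum_w\chi(w)\psi(w)\ge\frac1\tau\sum_wP^j(a,w)\chi(w)\psi(w).$$

It follows that $2q(a)-\bar q\le\max_w\psi(w)(2-\chi(w)/\tau)$. Writing $x=1-\chi(w)/\tau\in[0,1]$, we have $\psi(w)\le1-\tau x$. Therefore

$$2q(a)-\bar q\le\max_{0\le x\le1}(1-x/C)(1+x)+2\lambda.$$

The maximum is $2-2/C$ for $C\ge3$, and $9/8$ for $C=2$. ∎

**Above the threshold.** Fix a small absolute constant $\lambda_0$, and take $\gamma\ge12/\lambda_0$.

If $C\lambda\ge\lambda_0$, then $(D-b)\lambda^{K-1}>12K$. Apply Theorem 5, whose proof is independent of this one, to the network $P^K\mathbf Y$ with the $\ell_1$ norm. Its margins are $M_c$ and its votes are $\lambda^{K-1}f_c$. Take $\mu=\lambda^{K-1}$, and note that $\Lambda=2(K-1)$ and $\delta=D-b$. The required neighbors and non-neighbors exist because $b\le\min\{m,d\}\le hd$. Statement 1 follows in this case.

Now let $C\lambda<\lambda_0$, and suppose an optimal $S$ violates statement 1. Choose an indirect $e\in S$ if there is one, and a non-heterophilous one otherwise. Put $T=S\setminus\{e\}$. If $e$ is direct, its other endpoint is untouched by $T$. In either case, Lemma 1 bounds the gain of $e$ by $2q^*+O((K+\kappa)\lambda)$.

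The attack $T$ touches at most a fraction $2m/(hd)\le4C\lambda$ of $N_+$. So some untouched $u\in N_+$ has $q(u)\ge\bar q-4C\lambda$. By Lemmas 1 and 2, the gain of deleting $\{v,u\}$ exceeds that of $e$ by at least

$$\kappa(1-O(\lambda))-\kappa_+-O(KC\lambda).$$

Since $\kappa\ge\kappa_++\gamma KC\lambda$, this is positive for small $\lambda_0$ and large $\gamma$. This contradicts optimality.

**Below the threshold: the graphs.** The hypothesis gives $\kappa,\eta\le2$, so $KC\lambda\le2/\gamma$ is small.

Let $\mathcal B$ be a bipartite graph whose sides $L$ and $R$ are copies of $\{1,\dots,C\}\times\mathbb Z_{hd}$. The first coordinate is the label. Join $(i,x)\in L$ to $(i',x')\in R$ if $i=i'$ or $x'-x\in\{0,\dots,n-1\}$. This graph has parameters $d,h,C$, and each node is adjacent to all but $(C-1)(m-1)$ nodes of the opposite side. Choose $v\in L$.

We claim that in each of the following constructions,

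$$q=\beta\,\mathbf 1_Z+O(KC\lambda),\tag{11}$$

where $Z$ is an independent set with $hd$ nodes of each class. We use that $1/D\le\lambda$, and that the walk is at any given node at time $K-2$ with probability at most $1/D$.

*Odd $K$.* Use $\mathcal B$ itself. With probability $1-O(K/D)$ the walk takes no self-loop, and is then in $R$ at time $K-2$. So (11) holds with $Z=L$ and $\beta=1$.

*Even $K$.* List $N_+$ as $u_1,\dots,u_{hd}$. Take disjoint copies $\mathcal B^0,\dots,\mathcal B^{hd}$, with target $v^0$. For each $i\ge1$, replace the edges $v^0u_i^0$ and $v^iu_i^i$ by $v^0u_i^i$ and $v^iu_i^0$. This preserves $d,h,C$. Every node other than the target has at most one edge leaving its copy.

With probability $1-O(K/D)$, the walk takes no self-loop and, after its first step, neither changes copy nor returns to $v^0$. At time $K-2$ it is then on the left side of the copy it entered first. The first step enters $R^0$ with probability $(1-1/C)(1-\lambda)$, and enters each other copy with probability $1/D$.

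For $a\ne v^0$, all but at most two nodes of $N[a]$ lie on the opposite side of the copy containing $a$. For $a\in R^0$, the set $N[a]$ misses at most $Cm$ nodes of $L^0$. The neighbors of $v^0$ all lie on right sides. Hence (11) holds with $Z=R^0$ and $\beta=1-1/C$.

**Below the threshold: the optimal attacks.** Let $S$ be optimal with rival class $c$, and let $\kappa'=\kappa+(b-1)\lambda^{K-2}\le\kappa_--\eta$. By Lemma 1 and (11), gains over any $T$ with $|T|<b$ are as follows, up to an error $O(KC\lambda)=O(\eta/\gamma)$.

- Inserting an edge between two class-$c$ nodes of $Z$ gains $2\beta$.
- Every other indirect edit gains at most $\beta$, because $Z$ is independent.
- For odd $K$, a direct edit gains at most $\kappa'+1$, because no neighbor of $v$ lies in $Z$.
- For even $K$, neither the target nor its class-$y$ neighbors lie in $Z$. A direct insertion, or a direct deletion within class $y$, gains at most $\kappa'$. Any other direct deletion gains at most $\beta+(b-1)\lambda^{K-2}\le\beta+\kappa'/2$.

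The bounds in the last three cases are all at most $2\beta-\eta/2$. There are $\binom{hd}{2}\ge m$ insertions of the first kind, so one is always unused by $T$. For large $\gamma$, replacing any other edit of $S$ by such an insertion strictly lowers $M$. Thus $S$ contains only such insertions. It is nonempty because their gain is positive. ∎

### A.5 Proof of Theorem 4

**Statement 1.** Let $S$ be direct with no heterophilous edit, and fix any $c\ne y$. In (4), an insertion contributes $(1-\lambda)(\Gamma(v)+\Gamma(u))\ge0$. A deletion contributes $(1+\lambda)(\Gamma(v)-\Gamma(u))$ if $f(u)=-1$, and $\lambda\Gamma(v)-\Gamma(u)$ if $f(u)=0$. It suffices to prove $\Gamma(u)\le\lambda\Gamma(v)$ for each detached $u$.

Put $\ell=1/D_S(v)$. Every $w\ne v$ has $P_S(w,v)\le1/D$, so

$$P_S^t(u,v)\le1/D+\ell P_S^{t-1}(u,v).$$

Also $P_S^t(u,v)=0$ for $t\le1$, and $P_S^j(v,v)\ge\ell^j$. Therefore

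$$\Gamma(u)\le\frac1D\Big(\sum_{i=0}^{K-3}\lambda^i\Big)\Big(\sum_{j=0}^{K-1}\ell^j\Big)\le\lambda^K\sum_{j=0}^{K-1}\ell^j\le\lambda\Gamma(v).$$

**Statement 2.** Take the nodes $\{1,\dots,C\}\times\mathbb Z_{hd+1}$ and make each class a clique. For $i<i'$, join $(i,x)$ to $(i',x')$ if $x'-x\in\{0,\dots,n-1\}$. Each closed neighborhood misses $(C-1)m$ nodes, so $q\ge1-C\lambda$ everywhere.

Delete one edge $\{v,u\}$ with $y_u\ne y$, and choose $c\notin\{y,y_u\}$. By (10), $D\Gamma(u)\ge1-O(KC\lambda)$. On the other hand,

$$D\lambda\Gamma(v)\le D\lambda^K+O(\lambda)\le1-\eta+O(\lambda).$$

For large $\gamma$, the right side of (4) is negative, so the loss increases. ∎

### A.6 Proof of Theorem 5

Let $s_S$ be the votes against class $c$ after $S$. The margin is $M(S)=V(S)/D_S(v)$ with $V(S)=\sum_{u\in N_S[v]}s_S(u)$, and (5) still applies. Put $\varepsilon=\Lambda/\delta$.

**Stability of the votes.** Let $T$ be direct with $|T|\le b$, and let $S$ be arbitrary. We claim

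$$\sum_u|s_S(u)-s_T(u)|\le2\varepsilon|S\triangle T|,\qquad \max_{u\ne v}|s_T(u)-s_c(u)|\le\varepsilon.\tag{12}$$

Let $\Omega_j$ be the convex hull of all layer-$j$ embeddings over all attacks. By induction, its diameter is at most $\rho_j$.

For the first bound, put $E_j=\sum_uD_T(u)\|H^{(j)}_{S,u}-H^{(j)}_{T,u}\|$. By reversibility, $P_T$ does not increase this weighted norm. Write

$$P_SH_S-P_TH_T=P_T(H_S-H_T)+(P_S-P_T)H_S,$$

and apply (2) to the last term. This gives

$$E_j\le(\alpha_j+\beta_j)E_{j-1}+2\beta_j\rho_{j-1}|S\triangle T|.$$

Hence $E_{K-1}\le2\Lambda|S\triangle T|$. The first bound follows because $D_T(u)\ge\delta$ for all $u$.

For the second bound, put $E'_j=\max_{u\ne v}\|H^{(j)}_{T,u}-H^{(j)}_u\|$. For $u\neq v$, the set $N^\circ=N[u]\setminus\{v\}$ is unchanged by $T$. Let $w=1/(|N^\circ|+1)\le1/\delta$. In both graphs, the average at $u$ equals $1-w$ times the average over $N^\circ$, plus $w$ times a point of $\Omega_{j-1}$. Thus

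$$E'_j\le(\alpha_j+\beta_j)E'_{j-1}+\beta_j\rho_{j-1}/\delta,$$

and $E'_{K-1}\le\varepsilon$.

**Optimal attacks are direct.** Suppose an optimal $S$ has direct part $T$ and $k\ge1$ indirect edits. By (12), $V(S)\ge V(T)-2\varepsilon k$.

Form $T^-$ from $k$ unused neighbors with $s_c\ge\mu$, and $T^+$ from $k$ unused non-neighbors with $s_c\le-\mu$. These exist because $|T|+k\le b$. By (12) and $\mu>6\varepsilon$,

$$V(T^\pm)\le V(T)-k(\mu-\varepsilon)+2\varepsilon k<V(S).$$

This contradicts (5).

**The nodes they use.** Suppose the direct optimal attack $S$ attaches a node $u$ with $s_c(u)>-\mu'$. Then some non-neighbor $u'$ with $s_c(u')\le-\mu$ is unused. Attach $u'$ instead of $u$. The degree of $v$ is unchanged, and by (12), $V$ decreases by at least

$$s_S(u)-s_S(u')-4\varepsilon\ge s_c(u)+\mu-6\varepsilon>0.$$

This contradicts optimality. Likewise, suppose $S$ detaches a node $u$ with $s_c(u)<\mu'$. Detaching an unused neighbor with $s_c\ge\mu$ instead lowers $V$ by at least $\mu-s_c(u)-6\varepsilon>0$, again a contradiction. ∎
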